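# Information capacity of a multi-layered perceptron model: a rigorous result

Claude

*Autonomous unpublished manuscript*

**Résumé.** — Nous déterminons la capacité de Shannon du perceptron multi-couches de Domany, Meir et Kinzel à toute température positive, pour des profondeurs comprises entre $e^{\tau N}$ et $e^{\tau_0N}$, où $N$ est la largeur, $\tau_0>0$ une constante et $0<\tau<\tau_0$. Avec grande probabilité, elle est asymptotiquement égale au logarithme du nombre de puits d'une fonction de Lyapunov explicite.

**Abstract.** — We treat the layered Hebbian network of Domany, Meir and Kinzel, with $N$ spins and $\lfloor\alpha N\rfloor$ random binary patterns per layer, as a channel whose couplings are known to sender and receiver. Let the temperature be positive and the depth lie between $e^{\tau N}$ and $e^{\tau_0N}$, where $\tau_0>0$ is a constant and $\tau\in(0,\tau_0)$ is arbitrary. For every $\alpha>0$ the Shannon capacity is then, with high probability, $k_*\log N+\mathrm{const}+o(1)$. Here $k_*$ is the largest number of patterns mixed in a well of an explicit Lyapunov function. The capacity tends to zero exactly when $\alpha$ is at least the mean-field critical load $\alpha_c$. Two fixed inputs near the same non-degenerate well become indistinguishable after $O(\log N)$ layers. For $\alpha>\alpha_c$ all $2^N$ inputs do so simultaneously after $O(N)$ layers.

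---

**1.** The DMK-model [1] passes a spin configuration from layer to layer through Hebbian couplings. Meir and Domany [2] solved its dynamics and found a critical load $\alpha_c$, about $0.27$ at zero temperature, above which the overlap with the presented pattern decays. Patrick and Zagrebnov [3] proved the dynamical equations at fixed depth. They followed the *residual overlaps* together with the *main overlap*, and identified the former as an intrinsic noise.

These equations describe one particular read-out. In a given network the intrinsic noise depends on the input, and nearby trajectories separate chaotically [4]. A receiver who knows the couplings might therefore recover information that the main overlap has lost. A sender who knows them might choose exceptional inputs, to which the equations do not apply. This leaves open how much a deep network really remembers, and whether $\alpha_c$ is a limit of the network or only of the read-out.

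Below we answer these questions at every positive temperature. We show that a sufficiently deep network sorts all its inputs into an explicit finite family of classes, transmits the class, and erases everything else. The model and the results are stated in sections 2 and 3. Sections 4–6 determine the capacity, and sections 7 and 8 give the speed of erasure. Related work and the limits of the results are discussed in section 9.

**2.** Each layer $t=0,1,\dots$ carries spins $S(t)\in\{\pm1\}^N$ and an $N\times M$ matrix $\Xi(t)$, $M=\lfloor\alpha N\rfloor$. The columns of $\Xi(t)$ are the key patterns, and its rows are denoted by $\xi_i(t)$. All entries are independent uniform signs. The couplings between consecutive layers are $N^{-1}\Xi(t+1)\Xi(t)^{\mathsf T}$, so the next layer sees only the vector of overlaps

$$x(t)=N^{-1}\Xi(t)^{\mathsf T}S(t)\in\mathbb R^M .$$

Fix a temperature $\theta=1/\beta>0$ and put $\varphi(h)=\tanh\beta h$. A layer is *driven by* $a\in\mathbb R^M$ if, given its patterns, its spins are independent with means $\varphi(\xi_i\cdot a)$. In the network, layer $t+1$ is driven by $x(t)$. We also allow $x(0)$ to be an arbitrary vector.

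Let $\xi$ be uniform on $\{\pm1\}^M$. In a layer driven by $a$ the vectors $\eta_i=S_i\xi_i$ are i.i.d., with density $p(\eta)=1+\varphi(\eta\cdot a)\le2$ relative to the uniform law. The new overlap vector is

$$\frac1N\sum_i\eta_i=F(a)+n,\qquad F(a)=E\,\xi\,\varphi(\xi\cdot a). \tag{1}$$

We call $n$ the *fresh noise*. Averaged over the patterns, $x(t)$ is a Markov chain.

For fixed patterns, let $P_T(a)$ be the law of $S(T)$ given $x(0)=a$, and let $P_{t,T}(S)$ be its law given $S(t)=S$. With $\|\cdot\|$ the total variation distance, put

$$d_T(a,b)=E\|P_T(a)-P_T(b)\| .$$

This is a pseudometric, non-increasing in $T$. Couple two chains through the first $s$ layers, using only the patterns of these layers. Since the later patterns are independent, convexity gives

$$d_{s+T}(a,b)\le E\,d_T(x(s),x'(s)). \tag{2}$$

Constants $c,C>0$ may depend on $\alpha$, $\theta$ and on other parameters that have been fixed, but not on $N$. We always take $N$ large.

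**3.** The quantity to be found is the *Shannon capacity* $\mathrm{Cap}_T$ of the channel $S\mapsto P_{0,T}(S)$. It is the maximum of the mutual information $I(S(0);S(T))$ over all input laws, for fixed patterns. Thus both the inputs and the decoder may depend on all the couplings.

Let $Z$ be an independent standard Gaussian variable. For $z=(m,\sigma)\in\mathbb R^M\times[0,\infty)$ put

$$\Psi(z)=\theta\,E\log\cosh\beta(\xi\cdot m+\sigma Z),\qquad \chi(z)=E\varphi'(\xi\cdot m+\sigma Z).$$

Then $\partial_\sigma\Psi=\sigma\chi$ and $F(a)=\nabla_m\Psi(a,0)$. Define

$$\Phi(z)=\Big(\nabla_m\Psi(z),\ \sqrt{\alpha+\sigma^2\chi(z)^2}\Big). \tag{3}$$

If $m$ has one non-zero coordinate and $\sigma^2=\alpha D$, this is the system (33), (35) of [3]. The critical load $\alpha_c(\theta)$ is the supremum of the $\alpha$ for which $\Phi$ has such a fixed point, and is zero if there are none. For $\sigma\ge\sqrt\alpha$ put

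$$L(z)=\tfrac12|m|^2+\int_{\sqrt\alpha}^{\sigma}\sqrt{s^2-\alpha}\,ds-\Psi(z). \tag{4}$$

We show in section 4 that the support $\Lambda=\{\mu:m_\mu\ne0\}$ of a fixed point has bounded size, and is constant on each connected component of the set of fixed points. A *well* is a component all of whose points are local minima of $L$ on $\mathbb R^\Lambda\times[\sqrt\alpha,\infty)$. It is *non-degenerate* if it is a single point at which the Hessian is positive definite.

Let $\mathcal K$ be the set of wells and $w_k$ the number of wells with support $\{1,\dots,k\}$. Let $k_*$ be the largest $k$ with $w_k>0$. The numbers $w_k$ are finite and depend only on $\alpha$ and $\theta$, and $|\mathcal K|=\sum_kw_k\binom Mk$.

**Theorem 1.** *For all $\alpha,\theta>0$ there are $\tau_0,c>0$ with the following property. Let $0<\tau<\tau_0$, let $N$ be large and let $e^{\tau N}\le T\le e^{\tau_0N}$. Then, with probability at least $1-e^{-cN}$ over the patterns:*

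*(a) There are laws $\mu_K$, $K\in\mathcal K$, carried up to mass $e^{-cN}$ by disjoint sets, such that for every one of the $2^N$ inputs $P_{0,T}(S)$ lies within distance $e^{-cN}$ of a convex combination of the $\mu_K$.*

*(b) $\big|\mathrm{Cap}_T-\log|\mathcal K|\big|\le e^{-cN}$. In particular*

$$\mathrm{Cap}_T=k_*\log N+\log\big(w_{k_*}\alpha^{k_*}/k_*!\big)+o(1).$$

**Theorem 2.** *(a) $w_0=1$, and $k_*=0$ if and only if $\alpha\ge\alpha_c(\theta)$.*

*(b) If $\alpha_c(\theta)>0$, then $k_*=1$ on an interval $\alpha_1<\alpha<\alpha_c(\theta)$.*

*(c) $k_*\to\infty$ as $\alpha$ and $\theta$ both tend to zero.*

So in this range of depths $\alpha_c$ is the threshold for every encoder and decoder. At low load and temperature the capacity is dominated by mixtures, like those of the Hopfield model [5], rather than by the stored patterns.

Given a well $K$ with support $\Lambda$, split $a=a_\Lambda+a^\perp$ into main and residual overlaps, and put

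$$z(a)=(a_\Lambda,|a^\perp|),\qquad \mathcal N_\varepsilon(K)=\{a:\ \mathrm{dist}(z(a),K)\le\varepsilon,\ |a^\perp|_\infty\le\varepsilon\}.$$

**Theorem 3.** *Let $\alpha,\theta>0$ and let $N$ be large.*

*(a) For a non-degenerate well $K$ there is $\varepsilon>0$, and for each $A$ there is $C_A$, such that $d_T(a,b)\le N^{-A}$ for all $a,b\in\mathcal N_\varepsilon(K)$ and $T\ge C_A\log N$.*

*(b) If $\alpha>\alpha_c(\theta)$, then $d_T(a,b)\le Ne^{-cT}$ for all $a,b\in\mathbb R^M$ and all $T$. Consequently*

$$E\max_{S,S'}\|P_{0,T}(S)-P_{0,T}(S')\|\le e^{-N}\qquad\text{for }T\ge CN .$$

**4.** We begin with the map $\Phi$. By Bessel's inequality $|\nabla\Psi|\le1$, and the Hessian of $\Psi$ lies between $0$ and $\beta$. Hence $\Phi$ is $\beta$-Lipschitz and takes values in

$$\mathcal D=\{|m|\le1,\ \alpha\le\sigma^2\le1+\alpha\}.$$

On $\mathcal D$ the function $L$ is bounded uniformly in $M$. Write $L=L_0-\Psi$. The function $L_0$ is 1-strongly convex, and (3) says that $\nabla L_0(\Phi z)=\nabla\Psi(z)$. The tangent inequalities for $L_0$ at $\Phi z$ and for $\Psi$ at $z$ give

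$$L(\Phi z)\le L(z)-\tfrac12|\Phi z-z|^2. \tag{5}$$

The fixed points are exactly the critical points of $L$.

Averaging over the single sign $\xi^\mu$ gives

$$\partial\Psi/\partial m_\mu=m_\mu\big(\chi(z)+O(|m_\mu|)\big). \tag{6}$$

Suppose that $z\in\mathcal D$ and $|\Phi z-z|\le\varepsilon$, with $\varepsilon$ small. Then $\chi^2\le1-\alpha/(1+\alpha)+C\varepsilon$, so $\chi\le1-3c_0$ for some $c_0>0$. By (6) there is $c_1>0$ such that the coordinates with $|m_\mu|\le c_1$ have total norm at most $\varepsilon/c_0$. At most $c_1^{-2}$ other coordinates remain.

For $\varepsilon=0$ this shows that the non-zero coordinates of a fixed point exceed $c_1$ in modulus, which proves the claims about supports. For $\varepsilon\to0$, compactness shows that $z$ is within $o(1)$ of a fixed point, uniformly in $M$. Together with (5) this gives:

(∗) *Every orbit comes within any prescribed distance of a fixed point in a number of steps bounded independently of $M$ and of the starting point.*

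The fixed points with a given support form a compact real-analytic set. Such a set has finitely many components, and any two points of a component are joined within it by a path of bounded length [6]. Thus $L$ is constant on each component, and there are finitely many components up to permutations of the coordinates.

A *controlled orbit* from $a\in\mathbb R^M$ is a sequence

$$z_1=\Phi(a,0),\qquad z_{t+1}=\Phi(z_t+v_t),$$

where $|v_t|\le1$ and the last coordinate of $z_t+v_t$ is at least $\sqrt\alpha$. Its *cost* is $\sum|v_t|^2$.

**Lemma 1.** *For each $\delta>0$ there are $k_0$, independent of $M$, and an assignment of a well $K(a)$ to every $a$, such that each point of $K(a)$ is the endpoint $z_{k_0}$ of a controlled orbit from $a$ of cost at most $\delta$.*

*Proof.* By (∗) we can jump onto a fixed point in bounded time and at arbitrarily small cost. Travelling within its component in $l$ equal steps costs $O(1/l)$.

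If the component is not a well, travel to a point of it that is not a local minimum, and make a small jump to a point with lower $L$. By (5) the orbit of that point accumulates at a fixed point with lower $L$, onto which we jump. There are finitely many critical values, so we reach a well after boundedly many repetitions. The routes can be chosen once for each of the finitely many types of component. Finally travel to the prescribed point and wait there. ∎

*Proof of Theorem 2.* We use the following observation. If $U\subset\mathbb R^\Lambda\times[\sqrt\alpha,\infty)$ is compact and $\Phi(U)\subset U$, a minimizer of $L$ on $U$ is a fixed point, by (5). If moreover $\Phi(U)\subset\operatorname{int}U$, the component of this point cannot meet $\partial U$, and so it is a well.

The function $\sigma\chi(0,\sigma)=EZ\varphi(\sigma Z)$ is concave and vanishes at $0$. Hence $\chi(0,\sigma)$ is non-increasing, and $\alpha/\sigma^2+\chi(0,\sigma)^2=1$ has exactly one solution. There $\partial_\sigma^2L_0=1/\chi>1$, while concavity gives $\partial_\sigma^2\Psi\le\chi<1$. So $w_0=1$ and this well is non-degenerate.

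For scalar $u$ write $g(u,\sigma)=E\varphi(u+\sigma Z)$ and $\chi_1=\partial_ug$. The product formula for $\cosh$ shows that $\varphi'(\sqrt s)$ is completely monotone. Thus $\varphi'(h)$ is a positive mixture of functions $e^{-\lambda h^2}$, and Gaussian smoothing preserves this form. Hence $\chi_1$ is a strictly decreasing, strictly convex function of $u^2$.

It follows that, for $u>0$, $g$ increases in $u$ and strictly decreases in $\sigma$, because $\partial_\sigma g=\sigma\partial_u\chi_1$. Likewise $\sigma\chi_1$ decreases in $u$, and it increases in $\sigma$ by convexity of $\Psi$. Also $g(\sqrt s,\sigma)^2$ is concave in $s$, since its derivative $g\chi_1/u$ decreases. The inequalities of Bessel and Jensen now give

$$|\nabla_m\Psi(m,\sigma)|\le g(|m|,\sigma),\qquad \chi(m,\sigma)\ge\chi_1(|m|,\sigma). \tag{7}$$

The second inequality is strict if $m$ has at least two non-zero coordinates.

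Let $(m,\sigma)$ be a fixed point with $m\neq0$, and put $\alpha'=\sigma^2(1-\chi_1(|m|,\sigma)^2)\ge\alpha$. By (7) and monotonicity, the rectangle $[|m|,1]\times[\sqrt{\alpha'},\sigma]$ is invariant under the one-pattern map with load $\alpha'$. Hence

$$\alpha\le\alpha'\le\alpha_c .$$

So for $\alpha>\alpha_c$ the only fixed point has $m=0$. Note that $\alpha_c\le1$, because $u=g(u,\sigma)>0$ forces $\chi_1(0,\sigma)\ge1$, whereas $\sigma\chi_1\le1$. If $\alpha_c>0$, then on the compact set of fixed points with $|\Lambda|\ge2$ and $\alpha\in[\alpha_c/2,\alpha_c]$ the gap $\alpha'-\alpha$ is bounded below. So there are no such points for $\alpha$ close to $\alpha_c$.

If $\alpha<\alpha_c$, take a one-pattern fixed point $(u,\sigma')$, $u>0$, for some larger load. For $\sigma''$ slightly below $\sigma'$, the rectangle $[u,1]\times[\sqrt\alpha,\sigma'']$ is mapped into its interior. Hence $w_1>0$.

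Conversely, every well has arbitrarily small compact neighbourhoods $U$ with $\Phi(U)\subset\operatorname{int}U$; see the first paragraph of the proof of Lemma 4. This inclusion survives a small increase of $\alpha$. So a well with $m\ne0$ cannot exist at $\alpha=\alpha_c$. This proves (a) and (b).

For (c), let $k$ be odd, let $b_k=E\,\xi^1\operatorname{sign}(\xi^1+\dots+\xi^k)>0$, and put $m^*=(b_k,\dots,b_k)\in\mathbb R^k$. On

$$U=\{|m-m^*|\le b_k/(2\sqrt k)\}\times[\sqrt\alpha,2\sqrt\alpha]$$

the field $\xi\cdot m$ has the sign of $\xi\cdot m^*$ and modulus at least $b_k/2$. As $\alpha,\theta\to0$ we therefore have $\nabla_m\Psi\to m^*$ and $\chi\to0$ uniformly on $U$. So $\Phi(U)\subset\operatorname{int}U$ and $w_k>0$. ∎

**5.** We now relate $\Phi$ to the chain $x(t)$. The *profile* of $r\in\mathbb R^M$ is the empirical law of the numbers $\sqrt M\,r_\mu$.

**Lemma 2.** *For each $\varepsilon>0$, uniformly in $a\in\mathbb R^M$ and $|u|\le1$, the fresh noise satisfies*

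$$\Pr\{|u\cdot n|+|n|_\infty+\big||n|^2-\alpha\big|>\varepsilon\}\le e^{-cN}.$$

*Moreover, uniformly in deterministic $a$ and $r$, the difference between the profile of $r+n$ and the convolution of the profile of $r$ with $N(0,\alpha)$ tends to zero in probability on bounded Lipschitz test functions.*

*Proof.* Since $p\le2$, the vectors $\eta_i-F$ are uniformly sub-Gaussian in every direction. This bounds the first two terms.

Let $s_k=N^{-1}\sum_{i\le k}(\eta_i-F)$. As $|\eta_i-F|^2=M+O(\sqrt M)$,

$$|s_k|^2=\frac{kM}{N^2}+O(N^{-1/2})+\frac2N\sum_{i\le k}(\eta_i-F)\cdot s_{i-1}.$$

Stop the last martingale when $|s_k|^2$ first exceeds $\alpha+1$. Its increments are then sub-Gaussian with scale $C/N$, so it stays below $\min(\varepsilon,1)/4$ in modulus except with probability $e^{-cN}$. On that event the stopping does not occur, which bounds the third term.

The covariance of $\eta$ is $\mathrm{Id}-FF^{\mathsf T}$, and $F_\mu^2\le N^{-1/2}$ for all but $\sqrt N$ indices. For two distinct such indices, $\sqrt N(n_\mu,n_\nu)$ is asymptotically standard Gaussian, uniformly. Chebyshev's inequality gives the last assertion. ∎

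**Lemma 3.** *Let $m,r$ be bounded, with $\sigma=|r|$ bounded away from zero. As $|r|_\infty+|m\cdot r|\to0$, uniformly in $M$,*

$$E\varphi'(\xi\cdot(m+r))=\chi(m,\sigma)+o(1),\qquad F(m+r)=\nabla_m\Psi(m,\sigma)+\chi(m,\sigma)\,r+o(1),$$

*the second relation holding in Euclidean norm.*

*Proof.* Let $u$ be bounded with $u\cdot r\to0$, and put $\delta=|r|_\infty$. At most $C\delta^{-1/2}$ indices have $|u_\mu|>\delta^{1/4}$. Dropping their $r_\mu$ changes $\prod_\mu\cos(u_\mu+r_\mu)$ by $O(\delta^{1/2})$. For the other indices use $\log\cos h=-h^2/2+O(h^4)$. We get

$$Ee^{i\xi\cdot(u+r)}=e^{-|r|^2/2}Ee^{i\xi\cdot u}+o(1). \tag{8}$$

Thus $\xi\cdot r$ is asymptotically distributed as $\sigma Z$, independently of any finite family $\xi\cdot u_j$ with the $u_j$ bounded and asymptotically orthogonal to $r$. Fourth moments are bounded, so this applies to continuous functions of at most quadratic growth. The first relation follows.

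Write a unit vector as $u=u'+\lambda r$ with $u'\perp r$. Then

$$u\cdot F(m+r)=u'\cdot\nabla_m\Psi+\lambda\sigma^2\chi+o(1),\qquad r\cdot\nabla_m\Psi=o(1).$$

This gives the second relation. ∎

**Lemma 4.** *For each well $K$ and each $\varepsilon>0$ there are $\varepsilon',c>0$ and a set $B(K)$, with $\mathcal N_{\varepsilon'}(K)\subset B(K)\subset\mathcal N_\varepsilon(K)$, which the chain leaves in one step with probability at most $e^{-cN}$, from any of its points.*

*Proof.* On a small closed $\rho$-neighbourhood of $K$ in $\mathbb R^\Lambda\times\mathbb R$ there are no other fixed points, $\chi\le1-2c_0$, and $L\ge L(K)$. The last inequality is strict off $K$, since a point of equality would be a local minimum. Let $U$ be the part of this neighbourhood where $L\le L(K)+l$. For small $l$ the set $U$ lies within $\rho/(2\beta+2)$ of $K$. The Lipschitz bound and (5) then give $\Phi(U)\subset\operatorname{int}U$.

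Put $B(K)=\{a:z(a)\in U,\ |a^\perp|_\infty\le\varepsilon'\}$. Let $a\in B(K)$ with $\varepsilon'$ small. By Lemmas 2 and 3, $z(x(1))$ is as close to $\Phi(z(a))$ as we wish, except with probability $e^{-cN}$. By (6) and Lemma 3, $|F_\mu(a)|\le(1-c_0)\varepsilon'$ for $\mu\notin\Lambda$. The bound on $|n|_\infty$ completes the proof. ∎

We call $B(K)$ a *trap*.

Next we show that the chain can follow a controlled orbit. Let $R$ be the likelihood ratio of a layer driven by $b$ to one driven by $a$. With $h=\xi\cdot a$ and $\Delta=\xi\cdot(b-a)$, one row contributes to $ER^2$ the mean of

$$1+\frac{(\varphi(h+\Delta)-\varphi(h))^2}{1-\varphi(h)^2}\le1+\beta^2\Delta^2e^{4\beta|\Delta|}.$$

Hence

$$ER^2\le e^{CN|a-b|^2}\qquad(|a-b|\le2). \tag{9}$$

The same calculation applies to two chains with common patterns and independent thermal noises, with the sum of the two squared displacements in the exponent.

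For a point $z=(m,\sigma)$ of a well with support $\Lambda$, define $\hat z\in\mathbb R^M$ as follows. It equals $m$ on $\Lambda$. Its other $M'=M-|\Lambda|$ coordinates are $\sigma M^{-1/2}$ times the standard Gaussian quantiles of orders $j/(M'+1)$. Let $\Gamma$ be the group of signed permutations of the coordinates outside $\Lambda$, and put $\hat K=\{\gamma\hat z:z\in K,\ \gamma\in\Gamma\}$.

**Lemma 5.** *Given $\varepsilon,\tau>0$, take $\delta$ small enough in Lemma 1. Start two chains, with common patterns and independent thermal noises, from any $a,b$. Let $z\in K(a)$ and $z'\in K(b)$. With probability at least $e^{-\tau N/4}$, the vectors $x(k_0)$ and $x'(k_0)$ are within $\varepsilon$ of $\Gamma\hat z$ and $\Gamma\hat z'$ respectively.*

*Proof.* Let $z_t=(m_t,\sigma_t)$ be a controlled orbit from $a$ to $z$, with controls $v_t=(v_t^m,v_t^\sigma)$. Put $r_t=x(t)-m_t$. Modify the chain by driving layer $t+1$ with

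$$(m_t+v^m_t)+\tilde r_t,\qquad \tilde r_t=(1+v_t^\sigma/|r_t|)\,r_t ,$$

instead of $x(t)$ (take $\tilde r_t=0$ if $r_t=0$). This displaces the driving vector by at most $2|v_t|$.

We claim that, in probability and uniformly in $a$, the profile of $r_t$ approaches $N(0,\sigma_t^2)$ in quadratic Wasserstein distance, and $u\cdot r_t\to0$ for every deterministic bounded $u$. The first property implies $|r_t|-\sigma_t\to0$ and $|r_t|_\infty\to0$.

For $t=1$ the claim is Lemma 2, because weak convergence together with convergence of second moments gives Wasserstein convergence. If it holds at time $t$, then (1) and Lemma 3 give the recursion for the residual overlaps,

$$r_{t+1}=\chi(z_t+v_t)\,\tilde r_t+n_{t+1}+o(1). \tag{10}$$

Lemma 2, applied conditionally on the past, yields the claim at time $t+1$.

The Wasserstein distance between two profiles is attained by a permutation. Hence $\mathrm{dist}(x(k_0),\Gamma\hat z)\to0$ in probability. Modify both chains in this way. The required event then has probability at least $1/2$ for the modified pair. By (9) and the Cauchy–Schwarz inequality, its original probability is at least $\frac14e^{-C\delta N}$. ∎

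When all controls vanish, the claim in this proof describes the unmodified chain for any bounded time.

**6.** We prove Theorem 1. Choose the traps so small that they are disjoint. Since there are finitely many types of well, the escape probability in Lemma 4 is at most $e^{-c_*N}$ for a common $c_*\le1$. Put $\tau_0=c_*/2$.

The main step is to make chains merge for fixed patterns. Let

$$j_k(a)=I\big(S(1);S(k)\,\big|\,\Xi(1),\dots,\Xi(k)\big),\qquad x(0)=a .$$

By data processing $j_k$ is non-increasing in $k$. It is also invariant under signed permutations of $a$, since these can be absorbed into the columns of all the $\Xi(t)$. The chain rule expresses the entropy of $S(k)$ given the patterns as $\sum_{t<k}Ej_{k-t}(x(t))$. Therefore

$$\sum_{t<k}Ej_k(x(t))\le N\log2. \tag{11}$$

For fixed patterns, $P_k(b)-P_k(a)$ is the thermal average of $R\,[P_{1,k}(S(1))-P_k(a)]$. The Cauchy–Schwarz and Pinsker inequalities, with (9), give

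$$d_k(a,b)^2\le e^{CN|a-b|^2}j_k(a)\qquad(|a-b|\le2). \tag{12}$$

**Lemma 6.** *Let $0<\tau<\tau_0$ and $\ell=\lceil e^{\tau N}\rceil+k_0$, with a suitable constant $k_0$. One can assign a well $K(a)$ to each $a\in\mathbb R^M$ so that $K(a)=K$ on $B(K)$ and*

$$d_\ell(a,b)\le1-e^{-\tau N}\qquad\text{for all }b\in B(K(a)).$$

*Proof.* Take $\varepsilon$ so small that $9C\varepsilon^2\le\tau/4$, with $C$ from (12), and that the $\varepsilon$-neighbourhood of each $\hat K$ lies in $B(K)$. Apply Lemma 5. If $a\in B(K)$ and $K(a)\ne K$, the chain would leave $B(K)$ within $k_0$ steps with probability at least $e^{-\tau N/4}>k_0e^{-c_*N}$. So $K(a)=K$ on $B(K)$.

Put $k=\lceil e^{\tau N}\rceil$, fix $z\in K$ and start the chain from $\hat z$. It stays in $B(K)$ for $k$ steps with probability at least $1/2$. By Lemma 5, at each positive multiple of $k_0$ below $k$ it is within $\varepsilon$ of $\Gamma\hat z$ with probability at least $\frac12e^{-\tau N/4}$. Hence (11) provides a point $b_z$, within $\varepsilon$ of $\Gamma\hat z$, such that

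$$j_k(b_z)\le e^{-\tau N/2}.$$

The same bound holds at every point of $\Gamma b_z$. By (12), the ball of radius $2\varepsilon$ about any point of $\hat K$ therefore has $d_k$-diameter at most $2e^{-\tau N/8}$.

Any two points of $\hat K$ are joined by at most $N^2$ steps of length at most $\varepsilon$ within $\hat K$. Indeed, first move along a path in $K$. Then apply transpositions and sign changes one at a time; each moves the point by $o(1)$. Consequently $d_k\le1/2$ for any two points within $\varepsilon$ of $\hat K$.

By Lemma 5 the chains from $a$ and $b$ are both within $\varepsilon$ of $\hat K$, $K=K(a)$, at time $k_0$ with probability at least $e^{-\tau N/4}$. So (2) gives $d_\ell(a,b)\le1-\frac12e^{-\tau N/4}$. ∎

Put $q=\lceil3Ne^{\tau N}\rceil$ and $t=q\ell$, so that $2t\le e^{3\tau N}$. Since $\tau$ is arbitrary, it suffices to treat $2t\le T\le e^{\tau_0N}$. Divide the first $t$ layers into $q$ blocks of length $\ell$.

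First let $a,b\in B(K)$. In each block, given its patterns, couple the final spin configurations of the two chains maximally. Once they agree, keep them equal. While both chains are in $B(K)$, Lemma 6 gives them a chance of at least $e^{-\tau N}$ to merge in each block. Hence

$$d_t(a,b)\le e^{-3N}+2te^{-c_*N}. \tag{13}$$

For each well choose a point $z_K\in K$ and run a *reference chain* $S^K$ from $x(0)=\hat z_K$. Put $\mu_K=P_T(\hat z_K)$. Write $\langle\cdot\rangle$ for the thermal average at fixed patterns, and define

$$\Delta_K=\big\langle\|P_{t,T}(S^K(t))-\mu_K\|\big\rangle .$$

Let $\pi_K$ be the thermal probability that reference chain $K$ leaves its trap by time $T$. Then $E\pi_K\le Te^{-c_*N}$. Applying (13) to two thermal copies of $S^K$ at time $t$ gives

$$E\Delta_K\le e^{-3N}+4te^{-c_*N}.$$

There are only polynomially many wells, so

$$E\sum_K(\Delta_K+\pi_K)\le e^{-c_*N/3}. \tag{14}$$

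Now fix an input $S$ and run its chain alongside all the reference chains. Suppose it has not merged at the start of a block and has overlap vector $a$. During that block couple it maximally with reference chain $K(a)$, and run the other references independently. After merging it follows that reference for ever. For fixed patterns, each chain has its correct law at the ends of the blocks.

Let $u(S)$ be the thermal probability that no merging occurs by time $t$ although all references are in their traps at the start of every block. The patterns of a block are independent of the past, so Lemma 6 gives

$$Eu(S)\le(1-e^{-\tau N})^q\le e^{-3N}.$$

This survives summation over all inputs: $E\max_Su(S)\le e^{-2N}$. The larger errors in (14) do not have to be summed, because they do not depend on $S$.

Let $p_K(S)$ be the thermal probability of merging with reference $K$. That event contributes $p_K(S)\mu_K$ to $P_{0,T}(S)$, up to an error $\Delta_K$. The remaining mass is at most $u(S)+\sum_K\pi_K$. Moreover $\mu_K$ gives mass at least $1-\pi_K$ to the configurations whose overlap vector lies in $B(K)$. Markov's inequality proves (a).

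A channel whose output laws are mixtures of $|\mathcal K|$ fixed laws has capacity at most $\log|\mathcal K|$. Two laws on $2^N$ points at distance $\varepsilon$ have entropies differing by at most $\varepsilon N\log2+O(\varepsilon\log(1/\varepsilon))$. So (a) gives the upper bound in (b).

For the lower bound, choose $K$ uniformly and generate the input by driving layer $0$ with $\hat z_K$. Then $x(T)\in B(K)$ except with probability $(T+1)e^{-c_*N}$, and the receiver reads off $K$. The inequalities of Markov and Fano complete the proof of Theorem 1. ∎

**7.** To obtain logarithmic depth we replace (11) by a contraction of information that is uniform in $N$. In this section and the next, $\epsilon_N$ denotes quantities that are $O(N^{-A})$ for every $A$, uniformly in everything else.

We use the following standard facts; see [7] for (ii) and (iii).

(i) The operator norm of $\Xi$ is at most $C\sqrt N$, except with probability $e^{-N}$.

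(ii) If $\pi$ is a product measure on $\{\pm1\}^N$ and $g$ is convex and $\lambda$-Lipschitz on $\mathbb R^N$, then for every law $\nu$
$$|E_\nu g-E_\pi g|\le C\lambda\sqrt{\mathrm{KL}(\nu|\pi)} .$$
This is Talagrand's convex concentration inequality combined with the entropy inequality.

(iii) Entropy tensorizes over independent variables. For the uniform law on a cube, $\operatorname{Ent}g\le\frac12\sum_\mu E(\sqrt g-\sqrt{g^{[\mu]}})^2$, where $[\mu]$ denotes a flip of coordinate $\mu$.

(iv) For i.i.d. centred variables in a Hilbert space and $q\ge2$, $E|\sum_{i\le N}X_i|^q\le C_qN^{q/2}E|X_1|^q$.

An *observation* of a layer is a finitely valued variable $y$ produced from $(\Xi,S)$ by a fixed random kernel. Let $Q(y|a)$ be its law when the layer is driven by $a$. Put

$$b(y,a)=N^{-1/2}\nabla_a\log Q(y|a),\qquad f(a)=E|b|^2,\qquad j(a)=I(S;y\,|\,\Xi).$$

With $e_\mu$ the coordinate vectors, define $\rho^\pm\in\mathbb R^M$ by

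$$\frac{Q(y|a\pm2e_\mu/N)}{Q(y|a)}=1\pm\frac2{\sqrt N}(b_\mu+\rho_\mu^\pm). \tag{15}$$

The formulas in the next proof show that $|b|,|\rho^\pm|\le CN$. So events of probability $\epsilon_N$ can be discarded throughout.

**Lemma 7.** *Uniformly in $a$ and in the observation,*

$$f(a)\le Cj(a)+\epsilon_N,\qquad E|\rho^\pm|^2\le CN^{-1/2}j(a)+\epsilon_N .$$

*Proof.* Let $\pi$ and $\nu$ be the laws of $S$ given $\Xi$ and given $(\Xi,y)$. Then $\pi$ is a product measure and $E\,\mathrm{KL}(\nu|\pi)=j(a)$. With $\zeta_i=S_i-\varphi(\xi_i\cdot a)$ we have

$$b=\beta N^{-1/2}E[\Xi^{\mathsf T}\zeta\,|\,y].$$

Fact (ii) for linear functions gives $|E_\nu\zeta|^2\le C\,\mathrm{KL}(\nu|\pi)$. Jensen's inequality and (i) give the first bound.

The likelihood ratio of $(\Xi,S)$ for the shift in (15) is $\exp(X_\mu-\kappa_\mu)$, where

$$X_\mu=\pm\frac{2\beta}N\sum_i\xi_i^\mu\zeta_i,\qquad |X_\mu|\le4\beta,$$

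and $\kappa_\mu=O(1/N)$ does not depend on $S$. Therefore

$$\pm2N^{-1/2}\rho^\pm_\mu=E[g_\mu(X_\mu)\,|\,y],\qquad g_\mu(X)=e^{X-\kappa_\mu}-1-X,\qquad E_\pi g_\mu(X_\mu)=0 .$$

Outside $|X|\le N^{-1/4}$ replace $g_\mu$ by its tangents at the endpoints. By Hoeffding's inequality this costs only $\epsilon_N$. The new functions $\tilde g_\mu$ are convex and $CN^{-1/4}$-Lipschitz.

For a unit vector $u$ with non-negative entries, $\sum_\mu u_\mu\tilde g_\mu(X_\mu)$ is convex in $S$. On the event in (i) it is $CN^{-3/4}$-Lipschitz. Apply (ii), taking $u$ proportional first to the positive and then to the negative part of $(E_\nu\tilde g_\mu-E_\pi\tilde g_\mu)_\mu$. This gives

$$\sum_\mu(E_\nu\tilde g_\mu-E_\pi\tilde g_\mu)^2\le CN^{-3/2}\,\mathrm{KL}(\nu|\pi).$$

Multiplying by $N$ and averaging gives the second bound. ∎

Now insert one more layer before the observed one, and average over its patterns. Let it be driven by $a$ and have overlap vector $x$. Then $y$ is also an observation of this layer, with law $Q_0(y|a)=EQ(y|x)$ and normalized score $b_0(y,a)$. Write $F'(a)=E\,\xi\xi^{\mathsf T}\varphi'(\xi\cdot a)$ for the Jacobian of $F$.

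**Lemma 8.** *Uniformly for bounded $a$,*

$$I(x;y)\le CEf(x)+CN^{-1/2}Ej(x)+\epsilon_N, \tag{16}$$

$$E\big|\,b_0(y,a)-F'(a)E[b(y,x)\,|\,y]\,\big|^2\le CN^{-1/2}Ej(x)+\epsilon_N. \tag{17}$$

*Proof.* Put $p_i=p(\eta_i)$. The variables $1/p_i\le e^{2\beta|a\cdot\eta_i|}$ have mean one and bounded moments of all orders. By (iv), $N^{-1}\sum_ip_i^{-1}\le2$ except with probability $\epsilon_N$.

We have $I(x;y)=\sum_y\operatorname{Ent}Q(y|x)$. Tensorize over the $\eta_i$. Since $p\le2$, the entropy in one row is at most twice the entropy under the uniform law, to which (iii) applies. Flipping $\eta_i^\mu$ shifts $x$ by $-2\eta_i^\mu e_\mu/N$. Using (15) and $|\sqrt s-1|\le|s-1|$, we get

$$I(x;y)\le C\,E\Big[\frac1N\sum_ip_i^{-1}\big(|b|^2+|\rho^+|^2+|\rho^-|^2\big)\Big].$$

Lemma 7 now gives (16).

For (17) we integrate by parts on the cube. Put

$$D_\mu g=\tfrac12\eta^\mu(g-g^{[\mu]}),\qquad \operatorname{div}V=\sum_\mu(\eta^\mu V_\mu-D_\mu V_\mu).$$

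Under the uniform law $E[g\operatorname{div}V]=E[V\cdot Dg]$. Let $\Pi_s$ be the semigroup generated by $-\operatorname{div}D$. It averages over independent resamplings of the coordinates, and $D_\mu\Pi_s=e^{-s}\Pi_sD_\mu$.

The functions $g_\nu=D_\nu\varphi'(a\cdot\eta)$ have uniform mean zero, because $\varphi'$ is even. They satisfy $|D_\mu g_\nu|\le C|a_\mu||a_\nu|$. Define the matrices

$$\tilde U_{\mu\nu}=\int_0^\infty D_\mu\Pi_sg_\nu\,ds,\qquad U=\varphi'(a\cdot\eta)\,\mathrm{Id}+\tilde U .$$

The Hilbert–Schmidt norm of $\tilde U$ is at most $C|a|^2$. Also $\operatorname{div}(\tilde Uv)=\sum_\nu v_\nu g_\nu$, so

$$\operatorname{div}(Uv)=\varphi'(a\cdot\eta)\,(v\cdot\eta)=v\cdot\nabla_ap(\eta).$$

Testing this identity against $\eta^\mu$ shows that the uniform mean of $U$ is $F'(a)$.

Differentiate $Q_0$ with respect to $a$ and integrate by parts in each row. By (15), the derivative $D_\mu$ in row $i$ of $Q(y|x)$ equals $N^{-1/2}Q(y|x)(b_\mu+\rho^{(i)}_\mu)$, where each $\rho^{(i)}_\mu$ is one of $\rho^\pm_\mu$. Hence

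$$b_0(y,a)=E\Big[\frac1N\sum_ip_i^{-1}U(\eta_i)^{\mathsf T}(b+\rho^{(i)})\,\Big|\,y\Big].$$

Apply (iv) separately to the scalar part of $U$ and to $\tilde U$. Except with probability $\epsilon_N$, the matrix $N^{-1}\sum_ip_i^{-1}U(\eta_i)$ is within $N^{-1/3}$ of $F'(a)$ in operator norm. So the left side of (17) is at most

$$CE\big(N^{-2/3}|b|^2+|\rho^+|^2+|\rho^-|^2\big)+\epsilon_N .$$

Lemma 7 completes the proof. ∎

**8.** We prove Theorem 3. Let $K=\{z\}$ be a non-degenerate well, with $z=(m,\sigma)$ and support $\Lambda$.

**Lemma 9.** *There are an integer $k$ and a trap $B$ of $K$ such that, from any $x(0)\in B$, the product $F'(x(k-1))\cdots F'(x(0))$ has operator norm at most $1/4$, except with probability $e^{-cN}$.*

*Proof.* Write $\chi=\chi(z)<1$, and let $H\ge0$ be the Hessian of $\Psi$ at $z$ on $\mathbb R^\Lambda\times\mathbb R$. The Hessian of $L$ is $\operatorname{diag}(\mathrm{Id},1/\chi)-H$ and is positive definite. Hence $G=\operatorname{diag}(\mathrm{Id},\chi)H$ has spectral radius less than one.

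Take $B\subset\mathcal N_\varepsilon(K)$. For fixed $k$, the terms $o(1)$ below tend to zero with $\varepsilon$, outside an event of probability $e^{-cN}$. Let $\omega_t=x(t)^\perp/|x(t)^\perp|$, and let $V_t$ be the isometry $(u,s)\mapsto u+s\omega_t$ from $\mathbb R^\Lambda\times\mathbb R$ into $\mathbb R^M$.

Decompose two test vectors into parts in the range of $V_t$ and parts orthogonal to it, and apply (8). This gives, in operator norm,

$$F'(x(t))=\chi\,\mathrm{Id}+V_t(H-\chi)V_t^{\mathsf T}+o(1).$$

By Lemmas 2 and 3, $\omega_{t+1}=\chi\omega_t+n_{t+1}/\sigma+o(1)$. Moreover $n_{t+1}$ is orthogonal, up to $o(1)$, to $\mathbb R^\Lambda$ and to $\omega_0,\dots,\omega_t$.

Let $|u_0|=1$, $u_{t+1}=F'(x(t))u_t$ and $s_t=V_t^{\mathsf T}u_t$. Then

$$u_{t+1}=\chi u_t+V_t(H-\chi)s_t+o(1).$$

So $u_{t+1}-\chi^{t+1}u_0$ is, up to $o(1)$, a bounded combination of the directions just listed, and $n_{t+1}\cdot u_{t+1}=O(\chi^t)+o(1)$. Since $V_t^{\mathsf T}u_{t+1}=Hs_t+o(1)$, it follows that

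$$s_{t+1}=Gs_t+O(\chi^t)+o(1).$$

The two recursions give $|u_k|\le C\lambda^k+o(1)$, uniformly in $u_0$, with $C$ and $\lambda<1$ independent of $k$ and $\varepsilon$. Choose first $k$ and then $\varepsilon$. ∎

**Lemma 10.** *Let $x(0)=a\in B$ and $t\le N$, and let $y$ be an observation of layer $t+1$. Then*

$$I(x(t);y)\le C\,I\big(S(t+1);y\,\big|\,\Xi(t+1),x(t)\big)+\epsilon_N .$$

*Proof.* The chain stays in $B$ up to time $t$ except with probability $\epsilon_N$. We omit the terms $\epsilon_N$ from the inequalities.

For $s\le t$, regard $y$ as an observation of layer $s+1$. Let $b_s$ be its normalized score at $x(s)$, and put $f_s=E|b_s|^2$. Put $i_s=I(x(s);y\,|\,x(s-1))$ for $1\le s\le t$, and let $i_{t+1}$ be the conditional information on the right side of the lemma.

For the observation of layer $s+1$, the mean of $j(x(s))$ is at most $i_{s+1}$. Lemmas 7 and 8 therefore give

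$$f_s\le Ci_{s+1},\qquad i_s\le Cf_s+CN^{-1/2}i_{s+1}.$$

Put $g_s=f_s+N^{-1/4}i_{s+1}$. Then $i_s\le Cg_s$ and $g_{s-1}\le Cg_s$.

Iterate (17) $k$ times, using the Markov property and $\|F'\|\le\beta$. We obtain

$$b_s=E\big[F'(x(s))\cdots F'(x(s+k-1))\,b_{s+k}\,\big|\,x(s),y\big]+\text{error},$$

where the error has mean square at most $CN^{-1/4}g_{s+k}$. The matrices $F'$ are symmetric, so Lemma 9 gives

$$f_s\le\tfrac18f_{s+k}+CN^{-1/4}g_{s+k}.$$

As $i_{s+1}\le Cg_{s+k}$, it follows that $g_s\le\frac12g_{s+k}$. Hence

$$I(x(t);y)=\sum_{s=1}^ti_s\le C\sum_{s\le t}g_s\le Cg_t\le Ci_{t+1}.\qquad∎$$

Fix $x(0)=a\in B$ and $2\le T\le N$. We now reveal the patterns one layer at a time, starting from the output. For $t<T$ put

$$y_t=(\Xi(t+1),\dots,\Xi(T),S(T)),\qquad I_t=I(x(t);y_t),\qquad J_t=I(S(t);y_t\,|\,\Xi(t),x(t-1)).$$

The variable $y_t$ depends on the past only through $x(t)$, and $\Xi(t)$ is independent of $x(t-1)$. Therefore

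$$I_t=I(x(t-1),\Xi(t);y_t)+J_t\ge I_{t-1}+J_t .$$

On the other hand, $y_{t-1}$ is an observation of layer $t$, so Lemma 10 gives $I_{t-1}\le CJ_t+\epsilon_N$. Eliminating $J_t$, we get

$$I_{t-1}\le\frac{C}{1+C}\,I_t+\epsilon_N. \tag{18}$$

Since $I_{T-1}\le N\log2$, we have $J_1\le I_1\le CNe^{-cT}+\epsilon_N$. By Lemma 7 the law $Q$ of $y_0$ satisfies

$$E|\nabla_a\log Q(y_0|a)|\le CNe^{-cT}+\epsilon_N\qquad(a\in B). \tag{19}$$

The distance between $Q(\cdot|a)$ and $Q(\cdot|b)$ is exactly $d_T(a,b)$. It remains to integrate (19) along a path.

Choose $\varepsilon$ with $\mathcal N_{2\varepsilon}(K)\subset B$, and let $a\in\mathcal N_\varepsilon(K)$. Split the residual indices into two nearly equal halves. Move $a_\Lambda$ linearly to $m$. At the same time move the squares of the residual coordinates linearly, keeping their signs, until the mass $\sigma^2$ is spread evenly over the first half. Then transfer this mass in the same way to equal positive coordinates on the second half.

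This path stays in $\mathcal N_{2\varepsilon}(K)$, and its endpoint does not depend on $a$. Its length is at most $C\sqrt N$, because each coordinate is monotone on each leg. Thus $d_T(a,b)\le CN^{3/2}e^{-cT}+\epsilon_N$ for $a,b\in\mathcal N_\varepsilon(K)$ and $T\le N$. Monotonicity in $T$ proves (a).

Let $\alpha>\alpha_c$. By section 4 there is a single fixed point, and it is a non-degenerate well $K$. Take a trap $B'\subset\mathcal N_\varepsilon(K)$. By (∗) and the uncontrolled case of (10), the chain enters $B'$ from any point within a bounded time with probability at least $1/2$. After $C\log N$ steps, any two chains are therefore both in $B'$ except with probability $1/(2N)$.

By (a) and (2), $\sup_{a,b}d_{T_1}(a,b)\le1/N$ for some $T_1\le C\log N$. Maximal coupling in (2) shows that this supremum is submultiplicative in the depth. Hence

$$d_T(a,b)\le N^{-\lfloor T/T_1\rfloor}\le Ne^{-cT}.$$

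Conditioning on $\Xi(0)$ and summing over the $4^N$ pairs of inputs proves (b). ∎

**9.** The map (3) is the extension to several patterns of the equations of [2, 3], and (10) is a vector form of the residual-overlap equation of [3]. What is added here is the passage from these averaged equations to the whole output law of a given network.

The closest earlier result known to me is that of Makur, Mossel and Polyanskiy [8]. They find the threshold for transmitting one bit through a sparse random layered graph of majority gates, with the graph known to the decoder. Majority gates are monotone, whereas the Hebbian couplings have both signs, have unbounded fan-in, and share their patterns between consecutive layers. General contraction bounds for noisy circuits and networks [9, 10] deteriorate as the fan-in or the width grows. The mean-field theory of signal propagation [4, 11] follows overlaps rather than output laws.

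Several ideas in the proofs are borrowed. Inequality (5) is the descent property of the concave–convex procedure [12]. The controlled orbits follow Freidlin and Wentzell [13]. The bound (11) is of the kind used in the entropy theory of random walks [14]. The link between logarithmic Sobolev inequalities and contraction of information is studied in [15].

Three questions remain open. The proofs need $\theta>0$ and say nothing about the deterministic network. For $\alpha\le\alpha_c$, the statement that is uniform over all inputs is proved only from depth $e^{\tau N}$ onwards; I expect polynomial depth to suffice when all critical points of $L$ are non-degenerate. Finally, beyond Theorem 2, the locations of the steps of $k_*(\alpha,\theta)$ are not evaluated here. They are determined by the finite-dimensional function (4).
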